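\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\bm{R}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\n}{\bm{n}}
\newcommand{\q}{\bm{q}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\e}{\bm{e}_3}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ds}{\,\mathrm{d}s}

\title{\LARGE \bf A short stability proof for proportional
tilt-prioritized multicopter attitude control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Mueller's tilt-prioritizing attitude controller
is asymptotically stable for attitude errors other than $180^\circ$, in the
original model with unsaturated inputs. The tilt feedback never opposes the
rotation-vector feedback, and it follows that the closed-loop energy has a
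finite time integral. As the energy is also non-increasing, it tends to zero.
The proof needs neither Barbalat's lemma, an invariance principle, nor a
tuned strict Lyapunov function. It gives an explicit exponential rate for any
positive tilt and yaw gains and any positive definite damping gain. The same
rate is shown to hold for solutions that reach $180^\circ$, provided that the
set of times at which they do so has measure zero.
\end{abstract}

\section{Introduction}

After a large disturbance, a multicopter needs its thrust direction restored
more urgently than its heading. Tilt-prioritizing controllers, such as that
of \cite{brescianini}, are designed accordingly. Mueller \cite{mueller}
obtains one by adding a term proportional to the tilt angle to the
rotation-vector feedback of \cite{bullo}. The main theoretical result of
\cite{mueller} is that the closed loop is asymptotically stable for attitude
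errors other than $180^\circ$, if the damping is positive definite and the
yaw gain is positive and no larger than the tilt gain.

Results of this kind are usually proven in one of two ways. The first
combines a non-increasing energy with a limit theorem: Barbalat's lemma is
used in \cite{mueller}, and LaSalle's principle is used for rotation-vector
feedback in \cite{stadler}. The second adds to the energy a small multiple of
the product of the angular velocity and the vector part of the error
quaternion \cite{wen,lee,goncalves}. The multiple is then tuned so that the
new function and its derivative are both definite. The closest such works are
\cite{lee} and \cite{goncalves}, which treat laws with scalar gains and no
tilt term. For the tilt-prioritizing law considered here, we know of no proof
other than the original.

Our aim is a complete proof with no limit theorem and no tuning. We show that
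the energy $J$ satisfies
\begin{align}
  t\,J(t) \le \int_0^t J \ds \le T\,J(0) \label{eqMain}
\end{align}
along every solution whose error stays below $180^\circ$, with $T$ depending
only on the gains. This gives the result of \cite{mueller} at once. It also
gives exponential decay, and it holds for positive tilt and yaw gains in
either order.

The energy is that of \cite{mueller}, and the product that we differentiate
is the cross term of \cite{wen,lee,goncalves}. Deducing decay from an
integral bound is the multiplier method for damped waves \cite{komornik};
see \cite{teel} for related criteria in nonlinear control. Our contribution
is to observe that the tilt axis and the axis of the total error never form
an obtuse angle, and that this reduces the problem to the estimate used for a
linear damped oscillator.

Section~\ref{secProblem} states the model and the result, and
Section~\ref{secStability} contains the whole proof.
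Section~\ref{secPerformance} adds consequences for large errors, and
Section~\ref{secConclusion} compares the proof with the earlier arguments.

\section{Problem formulation}
\label{secProblem}

\subsection{Dynamics}

Only error quantities appear below, so we drop the subscript `e' used in
\cite{mueller}. The attitude error $\R\in\mathrm{SO}(3)$ and its angular
velocity $\w\in\mathbb{R}^3$ obey
\begin{align}
  \dot{\R} = \R\,S(\w), \qquad \dot{\w} = \bm{\alpha} \label{eqDynamics}
\end{align}
where $S(\bm{x})\bm{y}=\bm{x}\times\bm{y}$ and the input $\bm{\alpha}$ is
unconstrained. The angle $\rho\in[0,\pi]$ and unit axis $\n$ of the error are
defined by Rodrigues' formula,
\begin{align}
  \R = \cos\rho\,\bm{I} + (1-\cos\rho)\,\n\n^T + \sin\rho\,S(\n).
  \label{eqRodrigues}
\end{align}
For $\rho<\pi$, the unit quaternion $q_0=\cos(\rho/2)$,
$\q=\sin(\rho/2)\,\n$ is a smooth function of $\R$, and the first equation of
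\eqref{eqDynamics} takes the standard form \cite{shuster}
\begin{align}
  \dot q_0 = -\half\q^T\w, \qquad
  \dot{\q} = \half\left(q_0\w+\q\times\w\right). \label{eqQuat}
\end{align}
Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$,
\begin{align}
  2\norm{\q} \le \rho \le \pi\norm{\q}. \label{eqChord}
\end{align}

Let $\e$ be the body-fixed unit thrust direction, and let $\z=\R^T\e$. The
tilt angle $\rho_r\in[0,\pi]$ and unit tilt axis $\n_r$ are defined by
\begin{align}
  \cos\rho_r = \e^T\z, \qquad \sin\rho_r\,\n_r = \z\times\e. \label{eqTilt}
\end{align}
When either angle is zero, we take its axis to be the zero vector.

\subsection{Control problem}

The control law and energy of \cite{mueller} are
\begin{align}
  \bm{\alpha} &= -K_\omega\w-\uu \label{eqLaw}\\
  \uu &:= k_y\,\rho\,\n + (k_r-k_y)\,\rho_r\n_r \label{eqU}\\
  J &:= \half\norm{\w}^2 + \half k_y\rho^2 + \half(k_r-k_y)\rho_r^2.
  \label{eqJ}
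\end{align}
The law is undefined at $\rho=\pi$, where $\n$ is ambiguous. We assume that
$k_y,k_r>0$, and that $\bm{x}^TK_\omega\bm{x}\ge\lambda\norm{\bm{x}}^2$ for
some $\lambda>0$ and all $\bm{x}$. Write $k=\min(k_y,k_r)$ and
$\bar k=\max(k_y,k_r)$. The result to be proven is the following.

\smallskip
\emph{Under these assumptions there is a $T>0$, depending only on the gains,
such that every solution of \eqref{eqDynamics}, \eqref{eqLaw} with $\rho<\pi$
on $[0,t]$ satisfies \eqref{eqMain}, and}
\begin{multline}
  \norm{\w(t)}^2+k\rho(t)^2 \\
  \le 2^{-\lfloor t/(2T)\rfloor}
  \left(\norm{\w(0)}^2+\bar k\rho(0)^2\right). \label{eqDecay}
\end{multline}

Thus $(\R,\w)=(\bm{I},\bm{0})$ is stable, and attracts every solution along
which $\rho\ne\pi$, whatever its initial angular velocity. For $k_y\le k_r$
this is the stability result of \cite[Sec.~III-D]{mueller}.

\section{Stability}
\label{secStability}

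Throughout this section $\rho<\pi$.

\subsection{Direction of the control action}

By \eqref{eqRodrigues},
\begin{align*}
  \z = \cos\rho\,\e + (1-\cos\rho)(\n^T\e)\,\n + \sin\rho\;\e\times\n.
\end{align*}
Taking inner products with $\e$ and with $\e\times\n$, and using
\eqref{eqTilt},
\begin{align*}
  \cos\rho_r &= \cos\rho+(1-\cos\rho)(\n^T\e)^2 \ge \cos\rho\\
  \sin\rho_r\;\n^T\n_r &= \sin\rho\,\norm{\e\times\n}^2 \ge 0.
\end{align*}
Hence $\rho_r\le\rho$ and $0\le\n^T\n_r\le1$.

For $\sigma\in[0,1]$, the number $k_y+(k_r-k_y)\sigma$ lies in $[k,\bar k]$.
We apply this to \eqref{eqJ} with $\sigma=\rho_r^2/\rho^2$, and to
\eqref{eqU} with $\sigma=(\rho_r/\rho)\,\n^T\n_r$, to obtain
\begin{gather}
  \norm{\w}^2+k\rho^2 \le 2J \le \norm{\w}^2+\bar k\rho^2
  \label{eqSandwich}\\
  \q^T\uu \ge k\rho\norm{\q} \ge 2k\norm{\q}^2. \label{eqRestoring}
\end{gather}
Both statements are trivial if $\rho=0$.

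\subsection{Decay of the energy}

From \eqref{eqDynamics} we have $\dot{\z}=\z\times\w$, so \eqref{eqQuat} and
\eqref{eqTilt} give
\begin{align*}
  \ddt\cos\tfrac{\rho}{2} &= -\half\sin\tfrac{\rho}{2}\;\n^T\w\\
  \ddt\cos\rho_r &= -\sin\rho_r\;\n_r^T\w.
\end{align*}
For $\phi\in[0,\pi)$, the quantity $\half\phi^2$ is a smooth function of
$\cos\phi$, with derivative $-\phi/\sin\phi$ (equal to $-1$ at $\phi=0$). The
time derivatives of $\half\rho^2$ and $\half\rho_r^2$ are therefore
$\rho\,\n^T\w$ and $\rho_r\n_r^T\w$, and
\begin{align}
  \dot J = \w^T(\bm{\alpha}+\uu) = -\w^TK_\omega\w
  \le -\lambda\norm{\w}^2. \label{eqJdot}
\end{align}

Next, let $g=\q^T\w$. By \eqref{eqQuat}, \eqref{eqLaw} and
\eqref{eqRestoring},
\begin{align}
  \dot g &= \half q_0\norm{\w}^2-\q^TK_\omega\w-\q^T\uu \label{eqGexact}\\
  &\le \half\norm{\w}^2+\norm{K_\omega}\norm{\q}\norm{\w}-2k\norm{\q}^2
  \nonumber\\
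  &\le A\norm{\w}^2-k\norm{\q}^2 \label{eqGdot}
\end{align}
where $A=\half+\norm{K_\omega}^2/(4k)$, and the last step uses
$xy\le kx^2+y^2/(4k)$. Moreover, by \eqref{eqChord}, \eqref{eqSandwich} and
\eqref{eqJdot},
\begin{align}
  |g| \le \half\rho\norm{\w} \le \frac{J}{2\sqrt k}
  \le \frac{J(0)}{2\sqrt k}. \label{eqGbound}
\end{align}
Integrating \eqref{eqJdot}, and then \eqref{eqGdot}, now yields
\begin{align}
  \int_0^t\norm{\w}^2\ds &\le \frac{J(0)}{\lambda} \label{eqIntW}\\
  k\int_0^t\norm{\q}^2\ds &\le
  \left(\frac{A}{\lambda}+\frac{1}{\sqrt k}\right)J(0). \label{eqIntQ}
\end{align}
The energy is non-increasing, and
$2J\le\norm{\w}^2+\pi^2\bar k\norm{\q}^2$ by \eqref{eqChord} and
\eqref{eqSandwich}. Therefore \eqref{eqMain} holds with
\begin{align}
  T = \frac{1}{2\lambda}
  +\frac{\pi^2\bar k}{2k}\left(\frac{A}{\lambda}+\frac{1}{\sqrt k}\right).
  \label{eqT}
\end{align}
Any instant may serve as the initial time in \eqref{eqMain}, so $J$ is at
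least halved over every interval of length $2T$. With \eqref{eqSandwich} this
gives \eqref{eqDecay}, and the proof is complete.

\section{Performance at large errors}
\label{secPerformance}

This section is not needed for the result above. It records what else the
same estimates imply.

\subsection{Recovery time}

The feedback \eqref{eqU} is smooth for $\rho<\pi$, and $\w$ is bounded. A
solution starting with $\rho<\pi$ thus exists and is unique for all time,
unless it reaches $\rho=\pi$ in finite time. By \eqref{eqSandwich}, it cannot
do so if $J(0)<\half k\pi^2$.

The constant $T$ does not deteriorate as $\rho(0)\to\pi$. The controller
therefore cannot dwell near $180^\circ$ for arbitrarily long, as the
skew-symmetric controller examined in \cite{mueller} can. The constant is,
however, conservative: the simulation gains of \cite{mueller} give
$T\approx55\,$s, while the linearized time constants are of the order of one
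second.

\subsection{Passing through $180^\circ$}

A tumbling vehicle may cross $\rho=\pi$ repeatedly. To include such motions,
let $(\R,\w)$ be absolutely continuous on $[0,t]$, and suppose that at almost
every instant $\rho<\pi$ and \eqref{eqDynamics}, \eqref{eqLaw} hold.
\emph{Then \eqref{eqMain} and \eqref{eqDecay} remain true, with the same $T$.}

Indeed, $\rho$ and $\rho_r$ are geodesic distances, on $\mathrm{SO}(3)$ and
on the sphere respectively, and so are Lipschitz functions of $\R$. Hence
\eqref{eqSandwich} extends to $\rho=\pi$, and $J$ is absolutely continuous.
As \eqref{eqJdot} holds almost everywhere, $J$ is non-increasing and
\eqref{eqIntW} holds. Only \eqref{eqIntQ} needs attention, because $g$ may
jump.

The instants in $(0,t)$ at which $\rho<\pi$ form at most countably many
disjoint open intervals $(a,b)$, of total length $t$. On each of them the
solution is smooth, and $\dot g$ is bounded by \eqref{eqGexact}, with one
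bound for all the intervals. Thus $g$ has one-sided limits at $a$ and $b$,
and
\begin{align}
  \int_0^t\dot g\ds = \sum_{(a,b)}\left(g(b^-)-g(a^+)\right). \label{eqSum}
\end{align}
Inside an interval, $g=-2\dot q_0$ and $q_0>0$. At an endpoint with
$\rho=\pi$ we have $q_0=0$, which forces $g(b^-)\ge0$ at a right endpoint and
$g(a^+)\le0$ at a left endpoint. Such endpoints contribute non-negatively to
\eqref{eqSum}. (This is the one-dimensional idea behind Kato's inequality
\cite{kato}.) The only other possible endpoints are $0$ and $t$, so by
\eqref{eqGbound} the sum is at least $-J(0)/\sqrt k$. Integrating
\eqref{eqGdot} again gives \eqref{eqIntQ}, and the rest of the proof is
unchanged.

The bound applies to every continuation through $\rho=\pi$ of this kind. Like
\cite{mueller}, we make no claim about existence or uniqueness of
continuations. Motions that remain at $\rho=\pi$ depend on how the undefined
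axes are assigned, and need not converge. For example, let $k_r=2k_y$ and let
$\R$ be a half turn about an axis $\n$ perpendicular to $\e$. The assignment
$\n_r=-\n$ then gives $\uu=\bm{0}$, and a vehicle at rest stays inverted.

\section{Discussion and conclusion}
\label{secConclusion}

The present proof and that of \cite{mueller} share the energy identity
\eqref{eqJdot}. From there, \cite{mueller} bounds $\ddot J$, applies
Barbalat's lemma to get $\w\to\bm{0}$, and infers convergence of the attitude
by substitution in the control law. Written out, this last step requires two
more arguments. One must show that the two terms of $\uu$ cannot cancel. One
must also show that $\dot{\w}\to\bm{0}$, which does not follow from
$\w\to\bm{0}$ alone. A second use of Barbalat's lemma would need $\uu$ to be
uniformly continuous along the solution, and this is not automatic, since the
derivative of $\rho_r\n_r$ with respect to the attitude grows like
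$\rho_r/\sin\rho_r$.

LaSalle's principle meets the same obstacle. It applies directly when the
energy confines the solution to a compact subset of $\{\rho<\pi\}$, which for
$k_y\le k_r$ means $J(0)<\half k_y\pi^2$. With the ratio $k_r=4k_y$ simulated
in \cite{mueller}, this covers a pure tilt released from rest only if it is
below $90^\circ$.

Here, both limit arguments are replaced by integrating the single inequality
\eqref{eqGdot}. The feedback $\uu$ is never differentiated and no limit set
is considered, so solutions that approach $180^\circ$ need no special
treatment. The factorization of the error into tilt and yaw rotations, which
\cite{mueller} uses to obtain $\rho_r\le\rho$, is also unnecessary. In
contrast to \cite{lee,goncalves}, there is no small parameter to choose and
no matrix whose definiteness must be checked.

In summary, the controller is stable because its attitude feedback derives
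from a potential, as in \eqref{eqJdot}, and always has a restoring component
along the error axis, as in \eqref{eqRestoring}. For positive attitude gains
and positive definite damping, these two facts give exponential convergence
of every solution that spends zero time at $180^\circ$.

\end{document}
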